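# The Price of Uncorrected Test-Error Intervals Without a Margin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg and Kosorok (2011) penalize a linear classifier so that, under a margin condition, it remains root-$n$ consistent while the textbook confidence intervals for its test error become valid. We determine what is possible without that condition, for bounded inputs and smooth strictly convex losses. In dimension $p\ge4$, if the normal-approximation interval of a classifier is asymptotically valid at all levels under every finitely supported law, then the classifier is not root-$n$ consistent under a Baire-generic discrete law. Conversely, every slower rate is attained by a convex penalized classifier whose intervals are valid under all laws in the model. If the coverage error must decay polynomially under each finitely supported law, the critical rate for $p\ge4$ is $\sqrt{(\log n)/n}$.

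## 1 Introduction

Laber and Murphy (2011) showed that the normal approximation and the centered percentile bootstrap can fail for the test error of a linear classifier when the optimal decision boundary has positive probability. They responded by changing the interval; see also Laber and Qian (2018). Goldberg and Kosorok (2011) change the classifier instead. Their penalty pulls the fitted boundary onto nearby inputs, and they state that under each fixed law the resulting classifier is root-$n$ consistent and has valid uncorrected intervals. They assume a margin condition, (B2), which limits the mass lying close to the boundary but not on it.

One expects such a procedure to behave badly along moving sequences of laws. Leeb and Pötscher (2008) proved that sparse estimators have unbounded scaled maximal risk, and Hirano and Porter (2012) ruled out regular estimation of nondifferentiable functionals. These results leave the fixed-law question open. Hodges' estimator, for instance, is root-$n$ consistent at every parameter. Moreover, valid intervals do not require sparsity or an oracle property, so a quite different classifier might dispense with (B2).

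We prove that for $p\ge4$ none can. Suppose that, under each finitely supported law and at every level, the normal-approximation interval asymptotically misses with at most a fixed multiple of its nominal probability. Then under a generic discrete law even the direction of the classifier is not root-$n$ consistent. These laws put no mass on the boundary, so the unpenalized classifier needs no repair there. We also show that the bound is sharp, using the Goldberg–Kosorok penalty with new weights.

The main tool is an identity that converts the tails of the studentized training error, under a single law, into probabilities of correct selection under nearby laws. A related change of measure gives upper bounds on generalization error in Esposito, Gastpar and Issa (2021). The passage from nearby laws to a fixed law is a category argument. Such arguments are well established (Putter and van Zwet 1996; recently Sutherland 2026), and the difficulty caused by a dense set of special parameters recalls Cover (1973). Our factor $\sqrt{\log n}$ is analogous to the cost of superefficiency in Brown and Low (1996).

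Section 2 develops the identity, and Section 3 states the two bounds. After a short discussion, the Appendix gives the remaining proofs.

## 2 Tilting the Error Sets

We observe i.i.d. pairs $Z_i=(X_i,Y_i)\in\mathbb R^p\times\{-1,1\}$ with law $P$ and empirical measure $\mathbb P_n$. The loss is $L(\beta)=\phi(YX'\beta)$, where $\phi\ge0$ is twice continuously differentiable, $\phi''>0$ and $\phi'(0)<0$. Squared, logistic and exponential losses qualify. The model $\mathcal P$ consists of the laws satisfying:

- (C1) $0<\|X\|\le1$ almost surely.
- (C2) $\operatorname{Var}(X)$ is positive definite.
- (C3) $PL(\beta)$ has a minimizer $\beta^*=\beta^*(P)$, and $P(YX'\beta^*<0)>0$.

The minimizer is unique and nonzero. Also $P(YX'\beta^*>0)>0$, since otherwise $\beta=0$ would do at least as well. We call $P$ *regular* if $P(X'\beta^*=0)=0$. Put $H=P\nabla^2L(\beta^*)$, $\Omega=\operatorname{Var}\nabla L(\beta^*)$ and $\hat\beta_n=\operatorname{argmin}\mathbb P_nL(\beta)$.

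A *classifier* is any measurable, possibly randomized, sequence of estimators $\check\beta_n\in\mathbb R^p$. Its test error, training error and studentized difference are

$$\tau=P1_{YX'\check\beta_n<0},\qquad \hat\tau=\mathbb P_n1_{YX'\check\beta_n<0},\qquad T_n=\frac{\sqrt n(\tau-\hat\tau)}{\sqrt{\hat\tau(1-\hat\tau)}},$$

with $0/0=0$. The normal-approximation interval of level $1-\gamma$ misses $\tau$ exactly when $|T_n|>z_{1-\gamma/2}$. Fix a tolerance $C\ge1$ and define the coverage defect

$$\Delta_n(P)=\sup_{0<\gamma<1}\big\{\Pr\nolimits_P(|T_n|>z_{1-\gamma/2})-C\gamma\big\}_+ .$$

By monotonicity in $\gamma$, we have $\Delta_n(P)\to0$ if and only if the miss probability has limit superior at most $C\gamma$ for each $\gamma$. Asymptotically exact and conservative intervals both satisfy this with $C=1$.

Now let $P$ have finite support $\mathcal Z$. The *error set* of $\beta$ is $\{(x,y)\in\mathcal Z:yx'\beta<0\}$, and $\hat A_n$ denotes the error set of $\check\beta_n$. Call $A\subset\mathcal Z$ *proper* if it is neither empty nor all of $\mathcal Z$. Let $\sigma_A^2=P(A)\{1-P(A)\}$. For proper $A$ and small $|s|$, put

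$$f_A=\frac{P(A)-1_A}{\sigma_A},\qquad dP_{A,s}=(1+sf_A)\,dP .$$

For $s>0$, this tilt favors the classifiers whose error set is $A$. Define

$$\Psi_n(t)=\sum_{A\text{ proper}}\Pr\nolimits_{P_{A,t/\sqrt n}}(\hat A_n=A).$$

A rule that picks a proper error set without looking at the data has $\Psi_n\equiv1$. The next lemma says that normality of $T_n$ is equivalent to this chance-level performance.

**Lemma 2.1.** *Let $P\in\mathcal P$ be finitely supported, and consider any classifier.*

*(a) $T_n\to_dN(0,1)$ under $P$ if and only if $\Psi_n(t)\to1$ for every real $t$.*

*(b) If $0\le t_n=O(\log n)$ and $\Delta_n(P)e^{t_n^2}\to0$, then $\limsup_n\sup_{0\le t\le t_n}\Psi_n(t)\le2C$.*

*Proof of Lemma 2.1.* Let $S_A=\sqrt n\,\mathbb P_nf_A$. The log-likelihood ratio of the sample under $P_{A,t/\sqrt n}$ against $P$ is

$$\Lambda_A=\sum_{i=1}^n\log\Big(1+\frac{tf_A(Z_i)}{\sqrt n}\Big)=tS_A-\frac{t^2}2+O\Big(\frac{t^2|S_A|+|t|^3}{\sqrt n}\Big).\tag{1}$$

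Here we used that $f_A^2-1$ is a constant multiple of $f_A$. Changing measure term by term gives

$$\Psi_n(t)=E_P\big[\exp(\Lambda_{\hat A_n});\ \hat A_n\text{ proper}\big].$$

(a) Let $S_n=S_{\hat A_n}$ if $\hat A_n$ is proper, and $S_n=0$ otherwise. Then $T_n-S_n=o_p(1)$. Both $e^{\Lambda_A}$ and $e^{tS_n}$ are at most $\exp(|t|\max_A|S_A|)$, which is bounded in $L_2$ by Hoeffding's lemma. Hence (1) gives, for fixed $t$,

$$E_Pe^{tS_n}=e^{t^2/2}\Psi_n(t)+1-\Psi_n(0)+o(1).\tag{2}$$

If $\Psi_n\to1$ pointwise, normality follows from the continuity theorem for moment generating functions. Conversely, suppose $T_n\to_dN(0,1)$. Then $1-\Psi_n(0)\le\Pr_P(T_n=0)\to0$. The left side of (2) tends to $e^{t^2/2}$ by uniform integrability, so $\Psi_n(t)\to1$.

(b) Fix $a>0$. Under $P_{A,t/\sqrt n}$, the variable $S_A$ has mean $t$ and variance at most $\|f_A\|_\infty^2$. On the event $\{\hat A_n=A,\ |S_A-t|\le a\}$ we have $T_n=S_A+O(n^{-1/2}\log^2n)$. Thus, uniformly on this event and in $0\le t\le t_n$, we have $\Lambda_A=tT_n-t^2/2+o(1)$ and eventually $|T_n|\le t+a+1$. Put

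$$g(z)=\exp\{t\min(z,t+a+1)-t^2/2\}.$$

Chebyshev's inequality and a change of measure give

$$\Psi_n(t)\le(1+o(1))E_Pg(|T_n|)+a^{-2}\sum_A\|f_A\|_\infty^2 .$$

For a standard normal $\xi$ and all $z>0$, we have $\Pr_P(|T_n|>z)\le C\Pr(|\xi|>z)+\Delta_n(P)$. Integrating against $g'\ge0$ yields

$$E_Pg(|T_n|)\le C\,Eg(|\xi|)+\Delta_n(P)\sup g\le2C+\Delta_n(P)e^{t_n^2+(a+1)^2/2}.$$

Let $n\to\infty$ and then $a\to\infty$. ∎

The bootstrap can be brought under the same argument. Let $J_n(Q)$ be the law of $\sqrt n(\tau-\hat\tau)$ when the population is $Q$. The centered percentile bootstrap reruns the classifier on a resample and uses the quantiles of $J_n(\mathbb P_n)$. We call it *consistent* at $P$ if the Lévy distance between $J_n(\mathbb P_n)$ and $J_n(P)$ tends to zero in probability.

**Lemma 2.2.** *If the bootstrap is consistent at a finitely supported $P\in\mathcal P$, then $\Delta_n(P)\to0$ with $C=1$.*

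To exploit Lemma 2.1, we need laws at which an accurate classifier must make $\Psi_n$ large. Let $\mathcal D$ be the set of countably supported laws in $\mathcal P$, with the total variation metric. It is nonempty: take $X$ uniform on the signed coordinate vectors, and let $Y$ equal the sign of $X$'s nonzero coordinate with probability $3/4$. Since predictions depend only on direction, we measure accuracy by

$$d(\beta,b)=\big\|\beta/\|\beta\|-b/\|b\|\big\|,\qquad 0/\|0\|=0 .$$

Note that $d(\beta,\beta^*)\le2\|\beta-\beta^*\|/\|\beta^*\|$.

**Lemma 2.3.** *Let $p\ge4$ and $k\ge2$. Every nonempty open $U\subset\mathcal D$ contains a finitely supported $P$ with a family $\mathcal A$ of $2k$ proper sets and a constant $c>0$ such that, for all $A\in\mathcal A$ and all sufficiently small $s>0$,*

$$d\big(\beta,\beta^*(P_{A,s})\big)\le cs\quad\Longrightarrow\quad\beta\text{ has error set }A.$$

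Lemmas 2.2 and 2.3 are proved in the Appendix.

## 3 The Lower Bound and a Matching Classifier

Throughout, $r_n\ge1$ is a nondecreasing sequence. A subset of $\mathcal D$ is *residual* if it contains a countable intersection of dense open sets. We show in the Appendix that $\mathcal D$ is a Baire space, so residual sets are dense.

**Theorem 3.1.** *Let $p\ge4$, $C\ge1$ and $r_n=O(\sqrt{\log n})$. Suppose a classifier satisfies*

$$\Delta_n(P)\,e^{Kr_n^2}\to0\quad\text{for every }K>0\text{ and every finitely supported }P\in\mathcal P.\tag{3}$$

*Then there is a residual set of laws $P\in\mathcal D$, all of them regular, under which*

$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\Pr\nolimits_P\Big(d(\check\beta_n,\beta^*)\le\frac{Mr_n}{\sqrt n}\Big)=0\quad\text{for every }M<\infty.\tag{4}$$

*In particular, $\check\beta_n-\beta^*$ is not $O_p(r_n/\sqrt n)$ under these laws. If the bootstrap is consistent at every finitely supported law in $\mathcal P$, the conclusion holds with $r_n\equiv1$.*

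For $r_n\equiv1$, condition (3) says only that $\Delta_n(P)\to0$ at each finitely supported law. It asks for no uniformity in $P$, and the law in (4) does not change with $n$.

We turn to the matching construction. Put $\varepsilon_n=r_n/\sqrt n$ and

$$\tilde\beta_n=\operatorname*{argmin}_\beta\ \mathbb P_n\Big[L(\beta)+\varepsilon_n1_{|X'\hat\beta_n|\le\varepsilon_n}|X'\beta|\Big].\tag{5}$$

An estimator is set to zero if its defining minimizer does not exist or is not unique. Criterion (5) is that of Goldberg and Kosorok (2011, Eq. 1) with $\lambda_n=r_n$ and weights $\hat w_{ni}=\sqrt n\,1_{|X_i'\hat\beta_n|\le\varepsilon_n}$.

Let $V$ be the null space of $P[XX'1_{X'\beta^*=0}]$. It contains $\beta^*$, and it equals $\mathbb R^p$ when $P$ is regular. Write $P_V$ for the projection onto $V$, and $H_V^+$ for the Moore–Penrose inverse of $P_VHP_V$.

**Theorem 3.2.** *Let $p\ge1$, $r_n\to\infty$ and $\varepsilon_n\to0$. Under every $P\in\mathcal P$, the classifier (5) has the following properties.*

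*(i) $\Pr(\tilde\beta_n\in V)\to1$ and $\tilde\beta_n-\beta^*=o_p(r_n/\sqrt n)$.*

*(ii) $T_n\to_dN(0,1)$, and the bootstrap is consistent.*

*(iii) If $P$ is finitely supported, then $\sup_z|\Pr(T_n\le z)-\Phi(z)|=O(n^{-1/2}+e^{-cr_n^2})$ for some $c=c(P)>0$.*

*(iv) If $r_nP(0<|X'\beta^*|\le2\varepsilon_n)\to0$, then $\sqrt n(\tilde\beta_n-\beta^*)\to_dN(0,H_V^+\Omega H_V^+)$.*

*(v) There is a set $\mathcal N=\mathcal N(P)$ of integers such that $\tilde\beta_n-\beta^*=O_p(n^{-1/2})$ along $n\notin\mathcal N$, and for every $N$,*

$$\sum_{n\in\mathcal N,\ n\le N}\frac1n\le r_N\{1+\log(4r_N^4)\}.$$

Both theorems are proved in the Appendix.

**Remark 3.3.** We read (B2) as $P(0<|X'\beta^*|\le t)=O(t)$. Under it, part (iv) applies whenever $r_n=o(n^{1/4})$. It gives the limit laws stated by Goldberg and Kosorok when $P$ is regular, and when the inputs on the boundary span that hyperplane, so that $V=\operatorname{span}(\beta^*)$. More generally, $O(t)$ may be replaced by $O(\omega(t))$ for any prescribed positive nondecreasing $\omega$ with $\omega(0+)=0$: take $r_n=\max[1,\min\{n^{1/4},\omega(2n^{-1/4})^{-1/2}\}]$. We do not use their results in our proofs, because the limit in their Eq. 5 is one rather than zero.

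**Corollary 3.4.** *Let $p\ge4$, and consider classifiers with $\check\beta_n-\beta^*=O_p(r_n/\sqrt n)$ under every $P\in\mathcal P$.*

*(a) Some such classifier has $\Delta_n(P)\to0$ for all $P\in\mathcal P$ if and only if $r_n\to\infty$.*

*(b) If $r_n\asymp\sqrt{\log n}$, some such classifier has $\Delta_n(P)=O(n^{-1/2})$ at each finitely supported $P\in\mathcal P$. If $r_n=o(\sqrt{\log n})$, none has $\Delta_n(P)=O(n^{-a})$ at each such law, even when $a>0$ may depend on $P$.*

*Proof.* For existence, apply Theorem 3.2 with $\min(r_n,n^{1/4})$. In each case where impossibility is claimed, the assumed decay of $\Delta_n$ implies (3), so Theorem 3.1 applies. ∎

## 4 Discussion

For $p\ge4$, condition (B2) can be replaced by any prescribed modulus, but no choice of weights, and no other classifier, allows it to be deleted. The two theorems also describe how often root-$n$ consistency fails. By (4), for a generic discrete law there are arbitrarily large $N$ such that the failure affects nearly all $n\le N$. By Theorem 3.2(v), the harmonic sum of the affected sample sizes can nevertheless be made to grow arbitrarily slowly.

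The lower bound uses validity at all confidence levels and says nothing about an interval required to work at only one level. The condition $p\ge4$ enters only in Lemma 2.3, which needs a plane orthogonal to two given vectors. We do not treat the lower bound in smaller dimensions, or nonsmooth losses such as the hinge.

## A Proofs

*Preliminaries on $\mathcal D$.* Suppose $P_j\to P\in\mathcal P$ in total variation, with each $P_j$ satisfying (C1). Then $P_jL\to PL$ uniformly on compact sets. By convexity, the minimizers eventually exist and converge to $\beta^*(P)$. Conditions (C2) and (C3) also hold eventually; for (C3), use that $P(YX'\beta^*<-\eta)>0$ for some $\eta>0$. Thus $\beta^*(\cdot)$ is continuous, and $\mathcal D$ is open in the complete metric space of countably supported laws satisfying (C1). Hence $\mathcal D$ is a Baire space.

Regular finitely supported laws are dense in $\mathcal D$. By truncation, it suffices to approximate a finitely supported $P$. By the implicit function theorem, the minimizer under $(1-s)P+s\delta_{(x,1)}$ has derivative $-\phi'(x'\beta^*)H^{-1}x$ at $s=0$. Choose $x$ small enough that $\phi'(x'\beta^*)\ne0$, and such that $x'\beta^*\neq0$ and $x_0'H^{-1}x\ne0$ for every input $x_0$ in the support of $P$. The perturbed law is then regular for small $s>0$.

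Finally,

$$P_j(X'\beta^*(P_j)=0)\le P\big(|X'\beta^*(P)|\le\|\beta^*(P_j)-\beta^*(P)\|\big)+o(1).$$

So each set $\{P\in\mathcal D:P(X'\beta^*=0)\ge1/i\}$ is closed. It has empty interior by the preceding paragraph. The regular laws are therefore residual.

*Proof of Lemma 2.2.* The first step follows the idea of Beran (1997) that bootstrap consistency makes local limit laws independent of the local parameter.

Let $\mathcal H=\{h:\mathcal Z\to\mathbb R:Ph=0\}$ and $dP_{n,h}=(1+h/\sqrt n)dP$. For every $A\subset\mathcal Z$, put $g_A=P(A)-1_A$ and $\pi_{n,A}(h)=\Pr_{P_{n,h}}(\hat A_n=A)$. Subadditivity of squared Hellinger distance over products shows that the $\pi_{n,A}$ are eventually uniformly Lipschitz on bounded sets. Every subsequence therefore has a further subsequence along which each $\pi_{n,A}$ converges locally uniformly to a continuous $\pi_A:\mathcal H\to[0,1]$. It suffices to argue along the latter.

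Let $h_n\to h$ and $Q=P_{n,h_n}$. Tilting $Q$ by $\exp[t\{Q(A)-1_A\}/\sqrt n]$ gives the law $P_{n,h+tg_A+o(1)}$, with normalizing constant $1+t^2\sigma_A^2/(2n)+o(1/n)$. Splitting according to the value of $\hat A_n$, we find that the moment generating function of $J_n(Q)$ converges to

$$m(h,t)=\sum_Ae^{t^2\sigma_A^2/2}\pi_A(h+tg_A).$$

Thus $J_n(P_{n,h_n})$ converges weakly to a law $J(h)$ that is continuous in $h$.

Now $\mathbb P_n=P_{n,\hat h_n}$, where $\hat h_n$ converges in law to a Gaussian vector $W$ with full support in $\mathcal H$. Bootstrap consistency and the extended continuous mapping theorem give $J(W)=J(0)$ almost surely. Hence $m(h,t)=m(0,t)$ for all $h$ and $t$.

Choose balls centered at zero, with radii tending to infinity, over which the average of each $\pi_A$ converges to some $w_A$. Translates of $\pi_A$ have the same limiting average, so $m(0,t)=\sum_Aw_Ae^{t^2\sigma_A^2/2}$. Consequently

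$$\sum_\sigma e^{t^2\sigma^2/2}F_\sigma(h,t)=0,\qquad F_\sigma(h,t)=\sum_{A:\sigma_A=\sigma}\{\pi_A(h+tg_A)-w_A\}.$$

We claim that every $F_\sigma$ vanishes. Otherwise, take the largest $\sigma$ with $F_\sigma\not\equiv0$. Since all these functions are bounded, the last display forces $\sup_h|F_\sigma(h,t)|\to0$ as $t\to\infty$. For $s>0$, let $U_AF(h,t)=F(h-sg_A,t+s)$. These operators commute, and $U_A$ fixes the summand indexed by $A$. Therefore

$$\prod_{A:\sigma_A=\sigma}(I-U_A)F_\sigma=0.$$

This expresses $F_\sigma(h,t)$ as a signed sum of a fixed number of values of $F_\sigma$ whose second argument is at least $t+s$. Letting $s\to\infty$ gives $F_\sigma\equiv0$, a contradiction.

Put $w=\sum_{A\text{ proper}}w_A\le1$. For every $t$ we now have

$$\Psi_n(t)\to w+\sum_{\sigma>0}F_\sigma(0,t/\sigma)=w.$$

By (2), $T_n$ converges in law to the mixture $wN(0,1)+(1-w)\delta_0$. The miss probability tends to $w\gamma\le\gamma$ for each $\gamma$. ∎

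*Proof of Lemma 2.3.* Choose a regular finitely supported $P_0\in U$. Let $\beta^*$ be its minimizer, $H_0$ its Hessian, and $A_0$ the error set of $\beta^*$. Define

$$b=H_0^{-1}P_0[1_{A_0}\nabla L(\beta^*)].$$

Each tilt used below moves the minimizer mainly along $b$. We therefore place new boundary points where this common drift has no effect.

Since $p\ge4$, there is a two-dimensional subspace orthogonal to both $\beta^*$ and $b$. Take a basis $e_1,e_2$ of it that is orthonormal for the inner product $x'H_0^{-1}\tilde x$. For integers $j$, set

$$x_j=\rho\{\cos(\pi j/k)e_1+\sin(\pi j/k)e_2\},$$

with $\rho>0$ so small that $\|x_j\|\le1$. Then $x_{j+k}=-x_j$. For $i=1,\dots,2k$, let $B_i=\{x_{i+1},\dots,x_{i+k}\}$ and $v_i=\sum_{x\in B_i}x$. For $i<j\le i+k$,

$$x_j'H_0^{-1}v_i=\rho^2\,\frac{\cos\big[\pi\{j-i-(k+1)/2\}/k\big]}{\sin\{\pi/(2k)\}}>0.\tag{6}$$

Let $\nu$ be uniform on $\{x_1,\dots,x_k\}\times\{-1,1\}$, and put $P=(1-q)P_0+q\nu$. Since $\nu\nabla L(\beta^*)=0$, the minimizer under $P$ is still $\beta^*$. Its Hessian is

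$$H=(1-q)H_0+\frac{q\phi''(0)}k\sum_{j=1}^kx_jx_j',$$

so $Hb=(1-q)H_0b$. Fix $q>0$ small enough that $P\in U$ and $x'H^{-1}v_i>0$ for all $i$ and all $x\in B_i$. This is possible by (6).

Let $\mathcal A$ consist of the $2k$ distinct proper sets

$$A_i=A_0\cup\{(x,y)\in\operatorname{supp}\nu:-yx\in B_i\}.$$

On the support of $\nu$ we have $\nabla L(\beta^*)=|\phi'(0)|(-yx)$. Since $P\nabla L(\beta^*)=0$, the implicit function theorem gives

$$\frac{d}{ds}\beta^*(P_{A_i,s})\Big|_{s=0}=\frac{H^{-1}P[1_{A_i}\nabla L(\beta^*)]}{\sigma_{A_i}}=\frac1{\sigma_{A_i}}\Big(b+\frac{q|\phi'(0)|}{2k}H^{-1}v_i\Big).$$

Each $x\in B_i$ is orthogonal to $\beta^*$ and $b$, so it has a positive inner product with this derivative. The inputs in the support of $P_0$ stay a positive distance from the boundary for small $s$.

Hence, for some $c>0$ and all small $s>0$, the unit vector $u$ along $\beta^*(P_{A_i,s})$ has error set $A_i$ and satisfies $|x'u|\ge2cs$ at every input in the support of $P$. Every vector within distance $cs$ of $u$ has the same error set. ∎

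*Proof of Theorem 3.1.* For integers $M,N_0\ge1$ and $j\ge2$, let $O_{M,j,N_0}$ be the set of $Q\in\mathcal D$ such that, for some $N\ge N_0$,

$$\frac1N\sum_{n=1}^N\Pr\nolimits_Q\big(d(\check\beta_n,\beta^*(Q))\le Mr_n/\sqrt n\big)<\frac2j.\tag{7}$$

Each summand is upper semicontinuous in $Q$, because $Q^n$ and $\beta^*(Q)\neq0$ depend continuously on $Q$ and the inner inequality is non-strict. So $O_{M,j,N_0}$ is open.

To show that it is dense, fix a nonempty open $U\subset\mathcal D$. Apply Lemma 2.3 with $2k>3Cj$ to obtain $P$, $\mathcal A$ and $c$, and put $K=M\sqrt j/c$. There are infinitely many powers $N$ of $j$ with $r_N\le2r_{N/j}$, since otherwise $r_{j^i}$ would grow exponentially in $i$. For such $N$, let $s=Kr_N/\sqrt N$. Whenever $N/j<n\le N$,

$$Mr_n/\sqrt n\le cs,\qquad s\sqrt n\le2Kr_n .$$

By (3), Lemma 2.1(b) applies with $t_n=2Kr_n$. Combining it with Lemma 2.3, for all sufficiently large such $N$ and all $N/j<n\le N$,

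$$\sum_{A\in\mathcal A}\Pr\nolimits_{P_{A,s}}\big(d(\check\beta_n,\beta^*(P_{A,s}))\le Mr_n/\sqrt n\big)\le\Psi_n(s\sqrt n)\le3C .$$

Average over $n$ and $A$, and bound the first $N/j$ terms in (7) by one. For some $A\in\mathcal A$, the left side of (7) at $Q=P_{A,s}$ is at most $1/j+3C/(2k)<2/j$. Since $s\to0$ as $N\to\infty$, this law belongs to $U$ when $N$ is large. This proves density.

Intersecting the sets $O_{M,j,N_0}$ with the residual set of regular laws gives (4). The assertion about the bootstrap follows from Lemma 2.2. ∎

*Proof of Theorem 3.2.* We begin with deterministic bounds. Choose $0<\mu\le\bar\mu$ such that, for every law $R$ satisfying (C1) and $RXX'\succeq PXX'/2$,

$$\mu I\preceq R\nabla^2L(\beta)\preceq\bar\mu I\qquad\text{whenever }\|\beta-\beta^*\|\le1.$$

The function $u\mapsto P[1_{X'\beta^*=0}|X'u|]$ vanishes on $V$ and is a norm on $V^\perp$. Choose $\kappa>0$ so that it is at least $2\kappa\|u\|$ on $V^\perp$, and fix

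$$0<\eta<\min\{\mu/4,\ \kappa/(2+4\bar\mu/\mu)\}.$$

For a law $R$ satisfying (C1) and $0<\varepsilon\le1$, put $G=\|R\nabla L(\beta^*)\|$ and $m=R(0<|X'\beta^*|\le2\varepsilon)$. Suppose that

$$\begin{gathered}RXX'\succeq PXX'/2,\qquad G\le\eta\varepsilon,\qquad m\le\eta,\\ R(X'\beta^*=0,\ X\notin V^\perp)=0,\qquad R[1_{X'\beta^*=0}|X'u|]\ge\kappa\|u\|\ \ (u\in V^\perp).\end{gathered}\tag{8}$$

Define $\hat\beta$ and $\tilde\beta$ with $(R,\varepsilon)$ in place of $(\mathbb P_n,\varepsilon_n)$, and let $\hat\beta_V$ minimize $RL$ over $V$. We claim that

$$\|\tilde\beta-\beta^*\|\le\frac{2(G+\varepsilon m)}\mu,\qquad\tilde\beta\in V,\qquad\|\tilde\beta-\hat\beta_V\|\le\frac{2\varepsilon m}\mu.\tag{9}$$

For $\|u\|\le1$,

$$RL(\beta^*+u)-RL(\beta^*)\ge\mu\|u\|^2/2-G\|u\|.\tag{10}$$

The right side is positive on the unit sphere. By strict convexity, $\hat\beta$ and $\hat\beta_V$ therefore exist, are unique, and lie within $2G/\mu\le\varepsilon$ of $\beta^*$. It follows that

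$$\{X'\beta^*=0\}\subset\{|X'\hat\beta|\le\varepsilon\}\subset\{|X'\beta^*|\le2\varepsilon\}.$$

The penalty is thus the sum of $\varepsilon R[1_{X'\beta^*=0}|X'\beta|]$, which is nonnegative and vanishes on $V$, and an $\varepsilon m$-Lipschitz function. So (10) holds for the penalized criterion $F$ with $G+\varepsilon m$ in place of $G$. This gives existence, uniqueness and the first claim in (9).

Write $\tilde\beta=v+u$ with $v\in V$ and $u\in V^\perp$. The segment from $v$ to $\tilde\beta$ lies within $4\eta\varepsilon/\mu$ of $\beta^*$. On it, $\|R\nabla L\|\le\eta\varepsilon(1+4\bar\mu/\mu)$. Hence

$$0\ge F(\tilde\beta)-F(v)\ge\varepsilon\|u\|\{\kappa-\eta(2+4\bar\mu/\mu)\},$$

which forces $u=0$. The last claim in (9) now follows from

$$\frac\mu2\|\tilde\beta-\hat\beta_V\|^2\le RL(\tilde\beta)-RL(\hat\beta_V)\le\varepsilon m\|\tilde\beta-\hat\beta_V\|.$$

(i) Take $\varepsilon=\varepsilon_n$, and let $R$ be either $\mathbb P_n$ or the bootstrap empirical measure $\mathbb P_n^{(b)}$. Unconditionally, $G=O_p(n^{-1/2})=o_p(\varepsilon_n)$ and $Em=P(0<|X'\beta^*|\le2\varepsilon_n)\to0$. The null-set condition in (8) holds almost surely. The remaining two hold with probability tending to one by the law of large numbers, which is uniform over unit vectors $u$ by the Lipschitz property. Now (9) proves (i), for both $\tilde\beta_n$ and its bootstrap version.

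(ii) Let $\ell_\beta=1_{YX'\beta<0}$. For $\beta\in V$,

$$P(\ell_\beta-\ell_{\beta^*})^2\le P(0<|X'\beta^*|\le\|\beta-\beta^*\|),$$

which tends to zero as $\beta\to\beta^*$. The functions $\ell_\beta$ are indicators of a VC class and form a Donsker class. For a Donsker class, both $\sqrt n(\mathbb P_n-P)$ and $\sqrt n(\mathbb P_n^{(b)}-\mathbb P_n)$ are asymptotically equicontinuous in $L_2(P)$ (Giné and Zinn 1990). By (i), $\sqrt n(\tau-\hat\tau)$ and its bootstrap version therefore equal

$$\sqrt n(P-\mathbb P_n)\ell_{\beta^*}+o_p(1)\quad\text{and}\quad\sqrt n(\mathbb P_n-\mathbb P_n^{(b)})\ell_{\beta^*}+o_p(1).$$

By Markov's inequality, the second remainder is also negligible conditionally on the data, in probability. The ordinary and bootstrap central limit theorems for a mean, together with $\hat\tau\to_pP\ell_{\beta^*}\in(0,1)$, give (ii).

(iii) When $P$ is finitely supported, $m=0$ for large $n$. For a sufficiently small $c_1>0$ and large $n$, (8) holds for $R=\mathbb P_n$ whenever $\max_z|\mathbb P_n\{z\}-P\{z\}|\le c_1\varepsilon_n$. By Hoeffding's inequality, this fails with probability at most $2|\mathcal Z|e^{-2c_1^2r_n^2}$. When it holds and $n$ is large, (9) shows that $\tilde\beta_n$ and $\beta^*$ have the same error set. Then $T_n$ is the studentized mean of a fixed nondegenerate Bernoulli variable, up to sign. A studentized mean of nondegenerate i.i.d. variables with a finite third moment is within $O(n^{-1/2})$ of $N(0,1)$ in Kolmogorov distance (Bentkus and Götze 1996). This proves (iii).

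(iv) Take $R=\mathbb P_n$. Expanding the equation $P_V\mathbb P_n\nabla L(\hat\beta_V)=0$ around $\beta^*$ gives

$$\sqrt n(\hat\beta_V-\beta^*)=-H_V^+\sqrt n\,\mathbb P_n\nabla L(\beta^*)+o_p(1).$$

By (9) and Markov's inequality, $\sqrt n\|\tilde\beta_n-\hat\beta_V\|\le2r_nm/\mu=o_p(1)$. The central limit theorem gives (iv).

(v) Put

$$D_n=\Big\{\frac1{r_n\sqrt n}<|X'\beta^*|\le\frac{2r_n}{\sqrt n}\Big\},\qquad\mathcal N=\{n:r_nP(D_n)>1\}.$$

Inputs with $|X'\beta^*|\le1/(r_n\sqrt n)$ contribute at most $1/n$ to the penalty at $\beta^*$. So on the event (8), inequality (10) with $u=\tilde\beta_n-\beta^*$ gives

$$\frac\mu2\|u\|^2\le\{G+\varepsilon_n\mathbb P_n(D_n)\}\|u\|+\frac1n .$$

Along $n\notin\mathcal N$, the expression in braces is $O_p(n^{-1/2})$, and hence so is $\|u\|$.

For a fixed input with $a=|X'\beta^*|>0$, membership in $D_n$ with $n\le N$ requires $(r_Na)^{-2}<n\le4r_N^2a^{-2}$. The sum of $1/n$ over this range is at most $1+\log(4r_N^4)$. Therefore

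$$\sum_{n\in\mathcal N,\ n\le N}\frac1n\le r_N\,E\sum_{n\le N}\frac{1_{D_n}}n\le r_N\{1+\log(4r_N^4)\}.\qquad∎$$

## References

- Bentkus V, Götze F. The Berry–Esseen Bound for Student's Statistic. *The Annals of Probability*. 1996; 24:491–503.
- Beran R. Diagnosing Bootstrap Success. *Annals of the Institute of Statistical Mathematics*. 1997; 49:1–24.
- Brown LD, Low MG. A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation. *The Annals of Statistics*. 1996; 24:2524–2535.
- Cover TM. On Determining the Irrationality of the Mean of a Random Variable. *The Annals of Statistics*. 1973; 1:862–871.
- Esposito AR, Gastpar M, Issa I. Generalization Error Bounds via Rényi-, f-Divergences and Maximal Leakage. *IEEE Transactions on Information Theory*. 2021; 67:4986–5004.
- Giné E, Zinn J. Bootstrapping General Empirical Measures. *The Annals of Probability*. 1990; 18:851–869.
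- Goldberg Y, Kosorok MR. Comment on "Adaptive Confidence Intervals for the Test Error in Classification". *Journal of the American Statistical Association*. 2011; 106:920–924.
- Hirano K, Porter JR. Impossibility Results for Nondifferentiable Functionals. *Econometrica*. 2012; 80:1769–1790.
- Laber EB, Murphy SA. Adaptive Confidence Intervals for the Test Error in Classification. *Journal of the American Statistical Association*. 2011; 106:904–913.
- Laber EB, Qian M. Generalization Error for Decision Problems. 2018; arXiv:1812.08696.
- Leeb H, Pötscher BM. Sparse Estimators and the Oracle Property, or the Return of Hodges' Estimator. *Journal of Econometrics*. 2008; 142:201–211.
- Putter H, van Zwet WR. Resampling: Consistency of Substitution Estimators. *The Annals of Statistics*. 1996; 24:2297–2318.
- Sutherland DJ. Conditional Independence Is Not (Quite) Pointwise Testable. 2026; arXiv:2609.24221.
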